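# When a Mixed Type Symmetric Dual Pair Reduces to a Mond–Weir Pair: A Debreu–Koopmans Theorem for Saddle Functions without Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** A mixed type symmetric dual pair joins a Mond–Weir block, with kernel $f(x,y)$, to a Wolfe block. We ask when the two blocks can be merged into one Mond–Weir pair, the Wolfe block being the bilinear form $st$ on $\mathbb R\times\mathbb R$. Let $f$ be continuous and semistrictly quasiconvex–quasiconcave on a product of open convex sets, and let it satisfy a density condition and a coupling condition. We prove that some continuous quasiconvex–quasiconcave kernel has the same saddle points as $f(x,y)+st$, for all compact convex constraints on the four variables separately, if and only if $f$ has, in the same sense, the saddle points of a convex–concave kernel. Neither differentiability nor a functional form is imposed on the merged kernel. Under the same assumptions, the symmetrization $f(x,y')-f(x',y)$ has the sign of a quasiconvex–quasiconcave kernel if and only if a strictly increasing transform of $f$ is convex–concave. For continuously differentiable pseudoconvex–pseudoconcave $f$, a self-dual Mond–Weir form of $f+st$ exists only if a self-dual convex–concave form exists. The convex–concave kernels obtained need not be differentiable. A fractional example shows that these reductions can fail.

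**Keywords:** mixed type symmetric duality; self-duality; quasiconvex–quasiconcave kernels; convexification; Debreu–Koopmans theorem

## 1. Introduction

Dantzig, Eisenberg and Cottle [7] attached a pair of symmetric dual programs to a convex–concave kernel, and Bazaraa and Goode [2] extended this Wolfe type pair to cones. Mond and Weir [18] proposed a second pair, which needs only pseudoconvexity and pseudoconcavity. Saddle points for this wider class are supplied, on compact convex sets, by Sion's theorem [21]. Chandra et al. [4] combined the two pairs by adding kernels in separate variables. Ahmad, Verma and Al-Homidan [1] gave a nondifferentiable higher-order version of this mixed model over cones. They also discussed its self-duality, which, as in Mond and Cottle [17], rests on skew symmetry of the kernel.

Convex–concave kernels are closed under two useful operations. They can be added, and they can be made self-dual by the symmetrization $f(x,y')-f(x',y)$ of Brown and von Neumann [3] and Nikaidô and Isoda [19]. Both formulas can destroy pseudoconvexity. This leaves open whether some other kernel does the same job. In particular, is a mixed pair more general than a Mond–Weir pair, or can it always be rewritten as one?

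The closest earlier results concern minimization. De Finetti [11], Fenchel [13] and Kannai [15] studied when a quasiconvex function has a convex increasing transform. Debreu and Koopmans [10] proved that a quasiconvex sum of nonconstant functions of separate variables, on open convex sets, has at most one nonconvex term. It has none if one term is linear (see also Crouzeix and Lindberg [6]). Crouzeix and Hassouni [5] treated separable operators. These separability theorems assume that the sum, or the product operator, itself has the generalized convexity or monotonicity property. In related directions, Krauss [16] represented monotone operators by skew-symmetric convex–concave kernels, John [14] used such kernels in demand theory, and De Pascale and Pegon [12] recently proved a quasiconvex version of Rockafellar's integration theorem.

The present paper drops additivity. The merged kernel is required only to have the right saddle points. For kernels satisfying the admissibility conditions of Section 2, Theorem 1 shows that a merger with the single block $st$ is possible exactly when the Mond–Weir block is already equivalent to a Wolfe block. The convex–concave kernel is recovered as a logarithmic average of areas in the $(s,t)$-plane. Theorems 2 and 3 give the corresponding results for self-duality.

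## 2. Preliminaries

Throughout, $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are nonempty open convex sets. A *kernel* is a continuous real function on such a product. Its first argument is minimized and its second is maximized.

### 2.1. Definitions

**(a)** A kernel $f$ is a *Wolfe kernel* if it is convex in $x$ and concave in $y$. It is a *Sion kernel* if it is quasiconvex in $x$ and quasiconcave in $y$. Neither is assumed differentiable. It is a *Mond–Weir kernel* if it is $C^1$, pseudoconvex in $x$ and pseudoconcave in $y$. Wolfe kernels and Mond–Weir kernels are Sion kernels. We use the fact that every finite convex–concave function on $X\times Y$ is continuous [20, Theorem 35.1].

**(b)** A point $(\bar x,\bar y)\in C\times D$ is a *saddle point* of $f$ on $C\times D$ if
$$f(\bar x,y)\le f(\bar x,\bar y)\le f(x,\bar y)\quad\text{for all }x\in C,\ y\in D .$$

**(c)** A point $(x,y)$ is *regular* if $x$ does not minimize $f(\cdot,y)$ on $X$ and $y$ does not maximize $f(x,\cdot)$ on $Y$. The regular points form an open set.

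**(d)** An oriented segment in $X$ is an *ascent* if $f(\cdot,y)$ is nondecreasing along it for some $y\in Y$. Ascents in $Y$ are defined in the same way.

**(e)** A kernel $f$ is *admissible* if the following hold.

- **(A1)** Along every segment, each of $f(\cdot,y)$ and $-f(x,\cdot)$ is first strictly decreasing, then constant, then strictly increasing. Any of these pieces may be absent.
- **(A2)** The regular points are dense in $X\times Y$.
- **(A3)** Any point of $X$ can be reached from any other by finitely many ascents, and the same holds in $Y$.

Condition (A1) is semistrict quasiconvexity–quasiconcavity. It holds for all Wolfe kernels and all Mond–Weir kernels. Condition (A3) says that the two variables are coupled.

### 2.2. Example

Let $f$ be a real analytic Mond–Weir kernel. Suppose that, for each $x$, the vectors $\nabla_xf(x,y)$, $y\in Y$, do not all lie on one closed ray from the origin. Suppose the same of $\nabla_yf(x,y)$, $x\in X$, for each $y$. Then $f$ is admissible.

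Indeed, the nonregular points are the zeros of one of two analytic maps, neither of which vanishes identically. This gives (A2). Given $x$, choose $y_1,y_2,h$ with
$$\nabla_xf(x,y_1)^Th>0>\nabla_xf(x,y_2)^Th,$$
and fix a small $\delta>0$. If $p,p'$ are close enough to $x$, the segments from $p$ to $p'+\delta h$ and from $p'+\delta h$ to $p'$ are ascents. The classes of mutually reachable points are therefore open, and $X$ is connected. The same argument applies in $Y$, so (A3) holds.

## 3. Mixed Type Symmetric Dual Programs and Their Reductions

Let $f(x,y)$ be a Mond–Weir kernel and $g(s,t)$ a differentiable Wolfe kernel. Let $C_1,C_2,D_1,D_2$ be closed convex cones in their domains, and let $*$ denote the positive polar cone.

**Primal Problem (MP):**
$$\text{Minimize } f(x,y)+g(s,t)-t^T\nabla_tg(s,t)$$
subject to
$$-\nabla_yf\in D_1^*,\quad y^T\nabla_yf\ge0,\quad -\nabla_tg\in D_2^*,\quad x\in C_1,\quad s\in C_2 .$$

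**Dual Problem (MD):**
$$\text{Maximize } f(x,y)+g(s,t)-s^T\nabla_sg(s,t)$$
subject to
$$\nabla_xf\in C_1^*,\quad x^T\nabla_xf\le0,\quad \nabla_sg\in C_2^*,\quad y\in D_1,\quad t\in D_2 .$$

This is the differentiable first-order pair underlying [1]. A point is feasible for both programs, with equal objective values, exactly when it satisfies the first-order conditions in all four variables. Equivalently, it is a saddle point of
$$(f\oplus g)(x,s;y,t)=f(x,y)+g(s,t)$$
on $(C_1\times C_2)\times(D_1\times D_2)$.

A reformulation of a kernel should not depend on the constraints, just as the sum and the symmetrization do not. We therefore let $C,D,C_i,D_i$ range over all nonempty compact convex subsets of the respective domains. For arbitrary kernels we make the following definitions.

**(i)** Two kernels on $X\times Y$ are *equivalent* if they have the same saddle points on every $C\times D$.

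**(ii)** A kernel $F(x,s;y,t)$ *represents* $f\oplus g$ if the two have the same saddle points on every $(C_1\times C_2)\times(D_1\times D_2)$.

**(iii)** Put $Z=X\times Y$. A kernel $S$ on $Z\times Z$ with $S(z,z')=-S(z',z)$ is a *self-dual form* of $f$ if, for every $C\times D$, the saddle points of $f$ on $C\times D$ are the points $\bar z\in C\times D$ with
$$S(z,\bar z)\ge0\quad\text{for all }z\in C\times D .$$
The last condition says that $(\bar z,\bar z)$ is a saddle point of $S$. For a self-dual form of $f\oplus g$, only $C=C_1\times C_2$ and $D=D_1\times D_2$ are tested.

From now on, $st$ denotes the bilinear kernel on $\mathbb R\times\mathbb R$.

## 4. Remark

**(A)** Two kernels are equivalent exactly when their $x$-sections have the same minimizers, and their $y$-sections the same maximizers, on every closed segment. For necessity, take one constraint set to be a point. For sufficiency, note that a point is optimal on a convex set if and only if it is optimal on each segment in the set that starts from it.

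Applying this to subsegments, equivalent kernels are nondecreasing, strictly increasing or constant along the same segments in each variable. Hence admissibility is preserved by equivalence.

**(B)** Let $F$ represent $f\oplus st$. Taking three of the four constraint sets to be points gives two properties.

- **(B1)** $F$ is strictly increasing, constant or strictly decreasing in $s$ according as $t>0$, $t=0$ or $t<0$. The same holds with $s$ and $t$ interchanged.
- **(B2)** For each $(s,t)$, the kernel $F(\cdot,s;\cdot,t)$ is equivalent to $f$.

By (A) and (B2), we may replace $f$ by $F(\cdot,0;\cdot,0)$. Then (B1) gives
$$F(x,s;y,t)=f(x,y)\quad\text{whenever } st=0. \tag{1}$$

**(C)** The kernel $\tilde F(y,t;x,s)=-F(x,-s;y,t)$ represents $\tilde f\oplus ts$, where $\tilde f(y,x)=-f(x,y)$. This operation preserves admissibility and the Sion property. We refer to it as *symmetry*.

## 5. Reduction Theorems

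**Theorem 1** (Merging)**.** *For an admissible kernel $f$, the following are equivalent.*

1. *$f\oplus st$ is represented by a Sion kernel.*
2. *$f$ is equivalent to a Wolfe kernel.*
3. *For every Wolfe kernel $g$, the sum $f\oplus g$ is represented by a Wolfe kernel.*

The proof uses three lemmas. In them, $f$ is admissible and $F$ is a Sion kernel that represents $f\oplus st$ and satisfies (1).

Fix a value $c$ of $f$. For $t\ne0$, the function $r\mapsto F(x,-r/t;y,t)$ is continuous and strictly decreasing by (B1). For $s\neq0$, so is $r\mapsto F(x,s;y,-r/s)$. Hence there are unique $u_t(x,y),v_s(x,y)\in[-\infty,\infty]$ such that
$$
\begin{aligned}
\operatorname{sgn}\big(F(x,s;y,t)-c\big)&=\operatorname{sgn}\big(u_t(x,y)+st\big)&&(t\neq0,\ s\in\mathbb R),\\
\operatorname{sgn}\big(F(x,s;y,t)-c\big)&=\operatorname{sgn}\big(v_s(x,y)+st\big)&&(s\neq0,\ t\in\mathbb R).
\end{aligned}\tag{2}
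$$
By (2), these extended-valued functions are continuous in all their variables. By (1), both have the sign of $f-c$.

The epigraph of $u_t(\cdot,y)$ is a linear image of a sublevel set of $F(\cdot,\cdot;y,t)$. Thus $u_t$ is convex in $x$. Likewise $v_s$ is concave in $y$.

For $r\ne0$ and $s=-r/t$, the quantities $u_t-r$ and $v_s-r$ have the same sign. Consequently
$$k^-:=\inf_{t\ne0}u_t=\inf_{s\ne0}v_s,\qquad k^+:=\sup_{t\ne0}u_t=\sup_{s\ne0}v_s. \tag{3}$$
In particular, $k^-(x,\cdot)$ has convex superlevel sets. Symmetry replaces $c$ by $-c$ and $k^\pm$ by $-k^\mp$.

The main step is to show that $u_t$ neither vanishes nor blows up in the limit $t\to0$.

**Lemma 1.** *Let $(x_0,y_0)$ be a regular point with $f(x_0,y_0)=c$, let $f(x_1,y_0)<c$, and put $e=x_0-x_1$. Then $k^-(x_1,y_0)>-\infty$. Moreover, $k^-(x_0+\xi e,y_0)>0$ for every $\xi>0$ with $x_0+\xi e\in X$.*

**Proof.** Choose $y_1$ with $f(x_0,y_1)>c$ and put $e'=y_1-y_0$. For $(\xi,\eta)$ near the origin,
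$$f(x_1,y_0+\eta e')<f(x_0+\xi e,y_0+\eta e')<f(x_0+\xi e,y_1).$$
By (A1), the middle term is strictly increasing in both $\xi$ and $\eta$ near the origin. Its level set at $c$ is therefore locally the graph of a continuous strictly decreasing function $\gamma$, defined on an open interval $I\ni0$, with $\gamma(0)=0$. For $m\in I$, put
$$U_t(\xi,m)=u_t\big(x_0+\xi e,\ y_0+\gamma(m)e'\big).$$
For $\xi\in I$, this has the sign of $\xi-m$. It is convex in $\xi$ and, by continuity, finite near $\xi=m$. Let $p(m,t)$ be its right derivative at $\xi=m$. Then
$$U_t(\xi,m)\ge p(m,t)(\xi-m)\quad\text{whenever }x_0+\xi e\in X. \tag{4}$$
Taking $\xi<m$ in $I$ shows that $p(m,t)>0$. The function $p(\cdot,t)$ is upper semicontinuous, being an infimum of continuous difference quotients.

We claim that *if $\gamma$ has a finite derivative at $m$, then $p(m,t)$ does not depend on $t$.*

It suffices to show $p(m,t')\ge p(m,t)$ whenever $tt'<0$. Suppose instead that $p(m,t')<\theta\,p(m,t)$ with $0<\theta<1$, and put $\rho=-t'/t>0$. Choose $b_0\in I$ with $b_0>m$ and
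$$p(b,t')\le\theta\,p(m,t)\quad\text{for all } b\in[m,b_0].$$

For $a>m$, let $r=U_t(a,m)>0$. As $a\downarrow m$ we have $r\to0$, whereas $U_{t'}(m,b)<0$ for each fixed $b\in(m,b_0]$. Also $U_{t'}(a,a)=0$. Hence there is $a_0\in(m,b_0)$ such that, for every $a\in(m,a_0]$, the number $r$ is finite and the equation
$$U_{t'}(a,b)=-\rho r$$
has a least solution $b=b(a)\in(a,b_0)$. The same facts show that $b(a)\to m$ as $a\downarrow m$.

Put $s=-r/t$, so that $-st=r$ and $-st'=-\rho r$. By (2), the concave function $\eta\mapsto v_s(x_0+ae,y_0+\eta e')$ takes the values $-\rho r,\ 0,\ r$ at the points $\gamma(b)<\gamma(a)<\gamma(m)$. Therefore
$$\gamma(a)-\gamma(b)\le\rho\big(\gamma(m)-\gamma(a)\big). \tag{5}$$
On the other hand, (4) gives $r\ge p(m,t)(a-m)$ and $\rho r\le p(b,t')(b-a)$. Hence
$$b-a\ge\frac{\rho}{\theta}(a-m). \tag{6}$$
Write $q(a)=(\gamma(m)-\gamma(a))/(a-m)>0$. From (5) and (6),
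$$q(b(a))\le\kappa\,q(a),\qquad\text{where }\kappa=\frac{1+\rho}{1+\rho/\theta}<1. \tag{7}$$

By (6), the iterates of $a\mapsto b(a)$ reach $(a_0,b_0)$ in finitely many steps. So (7) gives $q(a)\ge\min_{[a_0,b_0]}q>0$ for all $a\in(m,a_0]$. The limit of $q(a)$ as $a\downarrow m$, which is $-\gamma'(m)$, is thus positive and finite. Letting $a\downarrow m$ in (7) gives a contradiction, and the claim follows.

By Lebesgue's theorem, the monotone function $\gamma$ has a finite derivative almost everywhere. At each such $m$, write $P(m)>0$ for the common value of $p(m,t)$. Then (4) gives
$$k^-\big(x_0+\xi e,\ y_0+\gamma(m)e'\big)\ge P(m)(\xi-m).$$
Choose two such points $m_1<0<m_2$. Since $\gamma(m_2)<0<\gamma(m_1)$ and $k^-$ has convex superlevel sets in $y$,
$$k^-(x_0+\xi e,y_0)\ge\min_{i=1,2}P(m_i)(\xi-m_i).$$
Taking $\xi=-1$ gives the first assertion. For $\xi>0$, choosing $m_2<\xi$ gives the second. □

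Call a value $c$ of $f$ *good* if the regular points in $f^{-1}(c)$ are dense in $f^{-1}(c)$.

**Lemma 2.** *The good values are dense in $f(X\times Y)$. For a good value $c$:*

1. *If $f(x_1,y)<c<f(x_2,y)$, then $k^-(x_1,y)>-\infty$ and $k^-(x_2,y)>0$.*
2. *If $f(x,y_1)<c<f(x,y_2)$, then $k^+(x,y_1)<0$ and $k^+(x,y_2)<\infty$.*
3. *Both $k^-$ and $k^+$ are finite on $X\times Y$.*

**Proof.** Let $\mathcal R$ be the set of regular points. By (A1), $f$ is an open map on $\mathcal R$. For each ball $B$ of a countable base of $X\times Y$, the set $f(B\cap\mathcal R)$ is therefore open. By (A2) it is dense in $f(B)$, so $f(B)\setminus f(B\cap\mathcal R)$ is nowhere dense. Every value that is not good lies in one of these sets. As $f(X\times Y)$ is a nondegenerate interval, Baire's theorem gives the density.

(1) Let $N$ be an open neighborhood of $y$ on which both strict inequalities persist. For $y'\in N$, choose $x'$ between $x_1$ and $x_2$ with $f(x',y')=c$. Write $x_1=x'-\beta(x_2-x')$ with $\beta>0$.

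Since $c$ is good, there are regular points $(x'',y'')\in f^{-1}(c)$ arbitrarily close to $(x',y')$. If such a point is close enough, then $f(\cdot,y'')<c$ both at $x_1$ and at $x''-\beta(x_2-x'')$. Applying Lemma 1 with each of these two points gives
$$k^-(x_1,y'')>-\infty,\qquad k^-(x_2,y'')>0 .$$
These inequalities thus hold on a dense subset of $N$. The point $y$ is a convex combination of finitely many points of that subset, so they hold at $y$.

(2) This follows from (1) by symmetry.

(3) Suppose that $k^+(x,y)=\infty$. Then $f(x,y)>c$, and part (2) forces $f(x,\cdot)\ge c$ on $Y$. So $v_s(x,\cdot)\ge0$ for every $s\ne0$. Since $Y$ is open, each $y'\in Y$ can be written as $\lambda y+(1-\lambda)y''$ with $y''\in Y$ and $0<\lambda<1$. Concavity gives $v_s(x,y')\ge\lambda v_s(x,y)$. Hence $k^+(x,\cdot)\equiv\infty$.

If $f(\cdot,y')$ is nondecreasing along the segment from $x$ to $x'$, then (B2) and (2) give $u_t(x',y')\ge u_t(x,y')$ for all $t\neq0$. So $k^+(x',y')=\infty$, and again $k^+(x',\cdot)\equiv\infty$. By (A3), $k^+\equiv\infty$ on $X\times Y$. This is impossible, because $k^+=0$ on $f^{-1}(c)$.

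Thus $k^+<\infty$ everywhere. By symmetry $k^->-\infty$, and $k^-\le k^+$ completes the proof. □

**Lemma 3.** *For each good value $c$ there is a Wolfe kernel $K_c$ with $k^-\le K_c\le k^+$. In either variable, $K_c$ is nondecreasing along every segment along which $f$ is nondecreasing.*

**Proof.** For integers $R\ge2$, define
$$A_R=\frac1{2\log R}\int_{1/R<|t|<1}u_t\,\frac{dt}{|t|},\qquad B_R=\frac1{2\log R}\int_{1<|s|<R}v_s\,\frac{ds}{|s|}.$$
Both are averages, so they lie between the finite functions $k^-$ and $k^+$. The function $A_R$ is convex in $x$, and $B_R$ is concave in $y$. By (B2) and (2), both have the stated monotonicity.

We show that $A_R-B_R\to0$ at each $(x,y)$. If $f(x,y)=c$, both terms vanish. Otherwise let $\sigma=\operatorname{sgn}(f(x,y)-c)$ and
$$\Omega=\{(s,t):\ \sigma st<0,\ \ \sigma\,(F(x,s;y,t)-c)>0\}.$$
By (2), the section of $\Omega$ at a fixed $t\neq0$ has length $|u_t|/|t|$, and its section at a fixed $s\neq0$ has length $|v_s|/|s|$. Fubini's theorem gives
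$$2\sigma A_R\log R=\operatorname{area}\big(\Omega\cap\{1/R<|t|<1\}\big),$$
$$2\sigma B_R\log R=\operatorname{area}\big(\Omega\cap\{1<|s|<R\}\big).$$

On $\Omega$ we have $|st|\le L:=\max|k^\pm(x,y)|$. Consider the bounded set
$$H=\{|s|\le1,\ |t|\le1\}\cup\{|s|\ge1,\ |t|\ge1,\ |st|\le L\}.$$
A point of $\Omega$ that satisfies exactly one of the conditions $1/R<|t|<1$ and $1<|s|<R$ lies in $H$ or in the image of $H$ under $(s,t)\mapsto(Rs,t/R)$. This map preserves area. Hence
$$|A_R-B_R|\le\frac{\operatorname{area}(H)}{\log R}\longrightarrow0 .$$

Let $K_c$ be the pointwise limit of $A_R$ along a fixed free ultrafilter on the integers $R\ge2$. It is also the limit of $B_R$. So it is finite, convex in $x$ and concave in $y$, and it inherits the bounds and the monotonicity. □

**Proof of Theorem 1.** If $K$ is a Wolfe kernel equivalent to $f$, then $K\oplus g$ represents $f\oplus g$. Thus (2) implies (3), and (3) clearly implies (1).

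Assume (1), and normalize $f$ as in Remark (B). Let $(c_j)$ be a sequence of good values that is dense in $f(X\times Y)$. Let $Q_j$ be increasing nonempty compact sets whose interiors exhaust $X\times Y$. Put
$$K=\sum_{j\ge1}\frac{2^{-j}K_{c_j}}{1+\max_{Q_j}|K_{c_j}|}.$$
The series converges locally uniformly, so $K$ is a Wolfe kernel.

Fix $y$ and a closed segment in $X$. Let $x_1$ minimize $f(\cdot,y)$ on the segment, and let $x_2$ be any point of it. By (A1), $f(\cdot,y)$ is nondecreasing from $x_1$ to $x_2$. Thus $K_{c_j}(x_1,y)\le K_{c_j}(x_2,y)$ for all $j$.

If $f(x_1,y)<f(x_2,y)$, choose $c_j$ strictly between these two values. Lemmas 2 and 3 give
$$K_{c_j}(x_1,y)\le0<K_{c_j}(x_2,y),$$
and so $K(x_1,y)<K(x_2,y)$. Hence $K(\cdot,y)$ and $f(\cdot,y)$ have the same minimizers on the segment. The argument for maximizers in $y$ is the same, using Lemma 2(2). By Remark (A), $K$ is equivalent to $f$. □

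### 5.1. Self-Duality

We first allow the classical symmetrization to be modified in any way that keeps its sign.

**Theorem 2** (Symmetrization)**.** *For an admissible kernel $f$, the following are equivalent.*

1. *There is a Sion kernel $S\big((x,y),(x',y')\big)$ on $Z\times Z$ with the same sign as $f(x,y')-f(x',y)$.*
2. *For every $(x',y')\in Z$, the set $\{(x,y):f(x,y')\le f(x',y)\}$ is convex.*
3. *There is a continuous strictly increasing function $\varphi$ on $f(X\times Y)$ such that $\varphi\circ f$ is a Wolfe kernel.*

*In that case, $\varphi(f(x,y'))-\varphi(f(x',y))$ is a Wolfe kernel and a self-dual form of $f$.*

**Proof.** The last statement and the implications (3)⇒(1)⇒(2) are immediate. Assume (2), and put $J=f(X\times Y)$.

An *$x$-profile* is the inverse $a:J_a\to\mathbb R$ of a function $\xi\mapsto f(x+\xi e,y')$ on an open interval where that function is strictly increasing. A *$y$-profile* $b:J_b\to\mathbb R$ is defined likewise from $\eta\mapsto f(x',y+\eta e')$.

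*Step 1: each $c\in J$ lies in the domain of a profile of each kind.* Suppose that $c$ lies in no $J_a$. By (A1), $f(x,y)=c$ then implies that $x$ minimizes $f(\cdot,y)$. So a section $f(\cdot,y)$ that takes a value $\ge c$ is $\ge c$ everywhere. The set of such $y$ is nonempty and closed under ascents. By (A3), $f\ge c$ on $X\times Y$.

Now $f(x,y)=c$ implies $f(x,\cdot)\equiv c$. Otherwise $f(x,y_1)>c$ for some $y_1$, and (A1) would give values below $c$ on the line from $y_1$ through $y$, beyond $y$. The set of $x$ with $f(x,\cdot)\equiv c$ is therefore nonempty and closed under reversed ascents. By (A3), $f\equiv c$, contrary to (A2). The case of $y$-profiles follows by symmetry. In particular, $J$ is an open interval.

*Step 2: comparison of profiles.* Restrict the convex set in (2) to the product of the two lines that define $a$ and $b$, and to values in $J_a\cap J_b$. It becomes $\{\xi\le a(b^{-1}(\eta))\}$. Hence $a\circ b^{-1}$ is concave, and
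$$b\circ a^{-1}\ \text{is convex wherever it is defined.} \tag{8}$$

Call a continuous strictly increasing function $\varphi$ on an open subinterval of $J$ *suitable* if all the functions $\varphi\circ a^{-1}$ are convex and all the functions $\varphi\circ b^{-1}$ are concave, wherever defined.

*Step 3: suitable functions exist locally.* We use an extremal construction like that of Debreu [9] for least concave utilities. Let $[c_0,c_1]\subset J_{a_0}\cap J_{b_0}$ with $c_0<c_1$. Let $\mathcal C$ consist of the nondecreasing functions $\psi$ on $[c_0,c_1]$ such that $\psi(c_0)=0$, $\psi(c_1)=1$, and $\psi\circ a^{-1}$ is convex for every $x$-profile $a$.

By (8), an increasing affine function of $b_0$ belongs to $\mathcal C$. The pointwise supremum $\varphi$ of $\mathcal C$ belongs to $\mathcal C$ and is positive on $(c_0,c_1]$. Since $\varphi\circ a_0^{-1}$ is convex, $\varphi$ is strictly increasing and is continuous on $(c_0,c_1)$.

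Let $b$ be a $y$-profile, and take $c_2<c_3$ in $(c_0,c_1)\cap J_b$. Let $\ell$ be the increasing affine function of $b$ that agrees with $\varphi$ at $c_2$ and $c_3$. Replace $\varphi$ by $\max(\varphi,\ell)$ on $[c_2,c_3]$. In the coordinate of any $x$-profile, the new function is convex on that interval by (8). Its right slope at $c_2$ has not decreased, and its left slope at $c_3$ has not increased. So the new function belongs to $\mathcal C$.

Maximality gives $\varphi\ge\ell$ on $[c_2,c_3]$. Thus $\varphi\circ b^{-1}$ is concave, and $\varphi$ is suitable on $(c_0,c_1)$.

*Step 4: joining.* Let $\varphi_1,\varphi_2$ be suitable on overlapping intervals. Choose an $x$-profile $a_0$ and a point $c$ of the overlap such that both convex functions $\varphi_i\circ a_0^{-1}$ are differentiable at $a_0(c)$. Their derivatives there are positive. After an increasing affine change of $\varphi_2$,
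$$\varphi_2(c)=\varphi_1(c),\qquad\lim_{c'\to c}\frac{\varphi_2(c')-\varphi_2(c)}{\varphi_1(c')-\varphi_1(c)}=1 .$$
Use $\varphi_1$ on one side of $c$ and $\varphi_2$ on the other. In the coordinate of any profile, this function has the same one-sided derivatives at $c$ as $\varphi_1$. It is therefore suitable. Joining successively to the right and to the left, along a locally finite chain of intervals, gives a suitable $\varphi$ on $J$.

Along a line in $X$, the continuous function $\varphi\circ f$ is convex on the strictly decreasing piece, then constant, then convex on the strictly increasing piece. Hence it is convex. Concavity in $y$ follows in the same way. □

For the mixed pair, the sign condition is not needed. We first note a property of differentiable self-dual forms.

Let $f$ be a Mond–Weir kernel, and let $S$ be a Mond–Weir kernel that is a self-dual form of $f$ or of $f\oplus st$. Put $T(P)=\nabla_1S(P,P)$, the gradient in the first argument. Then
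$$T(P)^T(P'-P)\ge0\ \Longrightarrow\ T(P')^T(P'-P)\ge0. \tag{9}$$
Indeed, pseudoconvexity gives $S(P',P)\ge0$. Hence $S(P,P')\le0=S(P',P')$, and quasiconvexity gives the conclusion.

Next, take one constraint set to be a segment and the others to be points. The definition of a self-dual form shows that $T_x^Td\ge0$ if and only if $\nabla_xf^Td\ge0$, and similarly for the other blocks. Therefore
$$T_x,\ T_y,\ T_s,\ T_t\ \text{ are positive multiples of }\ \nabla_xf,\ -\nabla_yf,\ t,\ -s, \tag{10}$$
respectively. The multipliers may depend on the point, and the last two blocks occur only for $f\oplus st$.

**Theorem 3** (Self-Dual Mixed Pairs)**.** *Let $f$ be a Mond–Weir kernel. Suppose that $f\oplus st$ has a self-dual form which is a Mond–Weir kernel. Then there are positive functions $\lambda,\mu$ on $Z$ such that $W=(\lambda\nabla_xf,-\mu\nabla_yf)$ is continuous and monotone. Consequently $f$, and $f\oplus g$ for every Wolfe kernel $g$, have self-dual forms which are Wolfe kernels.*

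**Proof.** Write points as $(z,s,t)$ with $z\in Z$. By (10), for $s=\pm1$ the vector $T(z,s,0)$ is a positive multiple of $(W_s(z),0,-s)$. Here $W_s$ is continuous, and its two blocks are positive multiples of $\nabla_xf$ and $-\nabla_yf$.

Let $z,\,z+2d\in Z$, let $s=\pm1$, and let $r\ne0$ satisfy $r\le W_s(z)^Td$. Put $t=r/s$ and
$$P=(z,s,0),\qquad P'=(z+d,0,t),\qquad P''=(z+2d,-s,0).$$
The number $T(P)^T(P'-P)$ is a positive multiple of $W_s(z)^Td-r\ge0$. By (9), $T(P')^T(P'-P)\ge0$.

The vectors $P'-P$ and $P''-P'$ differ only in their last coordinate, and $T_t(P')=0$. Hence $T(P')^T(P''-P')\ge0$. A second use of (9) gives $W_{-s}(z+2d)^Td\ge r$. As $r$ was arbitrary,
$$W_{-s}(z+2d)^Td\ge W_s(z)^Td .$$
Adding these inequalities for $s=\pm1$ shows that $W=W_1+W_{-1}$ is monotone.

The remaining step is Krauss's representation [16], which we include for completeness. Define
$$G(z,z')=\inf\Big\{\sum_i\alpha_iW(z_i)^T(z_i-z')\ :\ z=\sum_i\alpha_iz_i\Big\},$$
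where the infimum is over finite convex combinations of points of $Z$. The function $G$ is convex in $z$ and concave in $z'$. Monotonicity gives
$$W(z')^T(z-z')\le G(z,z')\le W(z)^T(z-z').$$
The skew-symmetric Wolfe kernel $S_0(z,z')=\tfrac12\big(G(z,z')-G(z',z)\big)$ satisfies the same bounds.

Since $W$ is continuous, these bounds show that $S_0(\cdot,\bar z)\ge0$ on $C\times D$ if and only if $W(\bar z)^T(z-\bar z)\ge0$ there. By pseudoconvexity and pseudoconcavity, this says that $\bar z$ is a saddle point of $f$. So $S_0$ is a self-dual form of $f$. For $f\oplus g$, add $g(s,t')-g(s',t)$ to $S_0$. □

### 5.2. Example

Let $X=(\tfrac12,5)\times(-5,5)$ and $Y=(-8,8)^2$. In this example, subscripts denote coordinates. For $0<\varepsilon<1/16$, put
$$f_\varepsilon(x,y)=y_1+\frac{x_2+y_2+\varepsilon\|x\|^2-\varepsilon\|y\|^2}{x_1}.$$
This kernel is concave in $y$. For $h\in\mathbb R^2$ and $w=\nabla_xf_\varepsilon^Th$,
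$$x_1\Big(h^T\nabla_{xx}f_\varepsilon\,h+\frac{w^2}{\varepsilon}\Big)=2\varepsilon\|h\|^2-2h_1w+\frac{x_1w^2}{\varepsilon}\ge0,$$
because $x_1>1/2$. So $\exp(f_\varepsilon/\varepsilon)$ is convex in $x$. Thus $f_\varepsilon$ is a Mond–Weir kernel, and neither variable by itself obstructs convexification.

We have
$$x_1\nabla_xf_\varepsilon=(y_1-f_\varepsilon+2\varepsilon x_1,\ 1+2\varepsilon x_2),\qquad x_1\nabla_yf_\varepsilon=(x_1-2\varepsilon y_1,\ 1-2\varepsilon y_2).$$
The second coordinates are positive. The direction of the first vector changes with $y_2$, and that of the second changes with $x_1$. By Section 2.2, $f_\varepsilon$ is admissible.

*For all sufficiently small $\varepsilon$, no field $T=(\lambda\nabla_xf_\varepsilon,-\mu\nabla_yf_\varepsilon)$ with positive functions $\lambda,\mu$ satisfies (9).*

To see this, take $z^i=(x^i,y^i)$ given by
$$z^0=((2,0),(0,0)),\qquad z^1=((4,3),(-1,5)),\qquad z^2=((1,-4),(-6,7)).$$
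At $\varepsilon=0$, direct calculation gives the following values.

| $z$ | $z'$ | $x_1\nabla_xf_0(z)^T(x'-x)$ | $x_1\nabla_yf_0(z)^T(y'-y)$ |
|---|---|---|---|
| $z^1$ | $z^0$ | $1$ | $-1$ |
| $z^2$ | $z^0$ | $1$ | $-1$ |
| $z^0$ | $z^1$ | $3$ | $3$ |
| $z^0$ | $z^2$ | $-4$ | $-5$ |

The first two rows give $T(z^i)^T(z^0-z^i)>0$ for $i=1,2$, whatever the multipliers. By (9), $T(z^0)^T(z^i-z^0)\le0$. At $z^0$, the third row then gives $\mu/\lambda\ge1$ and the fourth gives $\mu/\lambda\le4/5$. The entries depend continuously on $\varepsilon$, so the contradiction persists for small $\varepsilon>0$.

For such $\varepsilon$ there are three consequences.

**(i)** By (9) and (10), $f_\varepsilon$ has no self-dual form which is a Mond–Weir kernel.

**(ii)** $f_\varepsilon$ is not equivalent to a Wolfe kernel $K$. Suppose it were. Whenever $\nabla_xf_\varepsilon^Td<0$, the function $K(\cdot,y)$ would decrease strictly in the direction $d$. Every subgradient $p$ of $K(\cdot,y)$ would then satisfy $p^Td<0$ for all such $d$, and so would be a positive multiple of $\nabla_xf_\varepsilon$. Likewise every supergradient $q$ of $K(x,\cdot)$ would be a positive multiple of $\nabla_yf_\varepsilon$. Any selection $T=(p,-q)$ is monotone and therefore satisfies (9), a contradiction.

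**(iii)** By (ii) and Theorem 1, no Sion kernel represents $f_\varepsilon\oplus st$. The mixed model of Section 3 is therefore strictly more general than the Mond–Weir model, even when the kernel may be replaced by any other with the same saddle points.

## 6. Special Cases

**(i)** Theorem 1 remains true with $st$ replaced by any nonzero bilinear form $s^TAt$ on $\mathbb R^k\times\mathbb R^l$. It suffices to restrict $s$ and $t$ to the lines spanned by vectors $s_0,t_0$ with $s_0^TAt_0=1$.

**(ii)** Let a class of Sion kernels contain $st$, and suppose that the sum $\oplus$ of any two members is represented by a member. By Theorem 1, every admissible member is equivalent to a Wolfe kernel. Thus, as far as admissible kernels are concerned, convex–concave kernels form the largest such class up to equivalence.

**(iii)** If the representing kernel is $f+st$ itself, then $u_t=v_s=f-c$, and $f$ is convex–concave. This is the additive case known from [6,10].

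**(iv)** In the additive case, a linear summand already forces convexity. This fails once additivity is dropped. On $s>0$, $t\in\mathbb R$, the function
$$f_\varepsilon(x,y)-\varepsilon\log s+t$$
is a Sion kernel, since $\exp(f_\varepsilon/\varepsilon)$ is convex in $x$ and $f_\varepsilon$ is concave in $y$. It represents $f_\varepsilon\oplus(t-s)$ on that domain. Yet, for small $\varepsilon$, the kernel $f_\varepsilon$ is not equivalent to a Wolfe kernel. So the block $st$ in Theorem 1 cannot be replaced by an arbitrary Wolfe block.

## 7. Conclusions

For admissible kernels, two basic operations of convex duality characterize hidden convexity. A kernel can be merged with the block $st$ inside Sion's class exactly when it has the saddle points of a convex–concave kernel. Its symmetrization has the sign of a Sion kernel exactly when a strictly increasing transform makes it convex–concave. For Mond–Weir kernels, a self-dual Mond–Weir form of the mixed pair yields a self-dual convex–concave form. The fractional example shows that the mixed model cannot in general be reduced to a single Mond–Weir pair.

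We have not determined whether (A2) and (A3) can be removed from Theorem 1, or what remains of that theorem when $s$ and $t$ range over bounded intervals.
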